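# The Optimal Exponent of the Worst-Case Pauli 1-Norm for Stiffness Matrices on Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of using a Pauli expansion in a quantum solver grows with the 1-norm $\lambda$ of its coefficients. For a stiffness matrix with $N$ nodes in dimension $d\ge2$, the estimates behind the PHASE algorithm of Philo and Oskay give $\lambda=O(N^{d/(d+1)})$ under balanced partitions. We determine how far this exponent can be lowered. We consider linear elements for diffusion on quasi-uniform simplicial meshes, in the worst case over elementwise conductivity tensors of bounded contrast. An encoding may assign any distinct basis states to the nodes and may pad the matrix with any decoupled Hermitian block. With $n\ge2\log_2N$ qubits, the optimum is
$$\lambda=N^{o(1)}\max\left\{\sqrt{N/n},\;N^{d/(2d+2)}\right\}.$$
The best exponent is therefore $1/3$ in two dimensions and $3/8$ in three. With zero padding it is $1/2$, however many qubits are allowed. The construction labels the interfaces of a recursive partition by a locally correctable code. The lower bounds hold even when the labels are chosen with full knowledge of the matrix.

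## 1. Introduction

The finite element method reduces a boundary value problem to a sparse system $Ku=f$. A common way to present $K$ to a quantum computer is as a linear combination of unitaries (LCU) [1]. One labels the nodes by bit strings, pads $K$ to an operator $H$ on $n$ qubits, and expands $H$ in Pauli strings:
$$H=\sum_P\alpha_PP,\qquad \lambda(H):=\sum_P|\alpha_P|.$$
The resulting circuit block-encodes $H/\lambda(H)$. Solvers based on singular value transformation call it a number of times proportional to $\lambda(H)$, up to logarithms [2].

Philo and Oskay [3] showed that mesh geometry can accelerate the computation of the coefficients. Their algorithm, PHASE, labels nodes by recursive bisection and pads with zeros. For balanced partitions it runs in time $O(N^{\gamma_d}\log N)$, where $\gamma_d=2-1/(d+1)$. They leave the block encoding as a later step and do not discuss $\lambda$, but their estimates imply $\lambda=O(N^{\gamma_d-1})$ (Section 2.2). A faster decomposition algorithm cannot lower $\lambda$, because the expansion of $H$ is unique. The labels or the padding must change.

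Existing Pauli estimates for finite elements concern particular encodings. Suresh [4] reports a 1-norm of order $\log^2N$ for homogeneous periodic problems on square grids. Dutta and Sarkar [5] count Pauli strings for binary numberings of Cartesian grids, and point out that the count does not constrain other encodings. In other settings, the freedom we study is well established. Block-invariant symmetry shifts lower $\lambda$ by altering a Hamiltonian outside the sector of interest [6]. Block-unary encodings [7] and Hamiltonian embedding [8] spend qubits to simplify operators, and an analogous trade-off between qubits and T gates is known for data loading [9]. We know of no earlier result that optimizes the Pauli 1-norm of a stiffness matrix over all labels and paddings.

In this manuscript we find the exponent of that optimum. Write
$$\mu_d:=\frac{d}{2d+2}=\frac{\gamma_d-1}{2}.$$
Both theorems concern conforming, shape-regular, quasi-uniform simplicial meshes of a fixed polyhedral domain in $\mathbb R^d$, with $d\ge2$ and $N$ sufficiently large. An *admissible* matrix is a linear-element diffusion matrix, scaled to norm of order one, whose elementwise conductivity tensor lies between $I$ and $2I$. Section 2.1 gives the formal definitions. Logarithms have base two.

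**Theorem 1 (Construction).** Fix $\varepsilon>0$. For every $n\ge2\log N$, every admissible $K$ has an $n$-qubit encoding with
$$\lambda(H)\le C_\varepsilon\left(\sqrt{N/n}\,\log^{d+1}N+N^{\mu_d+\varepsilon}\right).$$

**Theorem 2 (Lower bound).** Every such mesh carries an admissible $K$ for which every encoding, on any number $n$ of qubits, satisfies
$$\lambda(H)\ge\frac{\max\{\sqrt{N/n},\,N^{\mu_d}\}}{\log^6N}.$$
Every zero-padded encoding of the same $K$ satisfies $\lambda(H)\ge\sqrt N/\log^6N$.

The resulting worst-case exponents of $N$ are as follows.

| Encoding | Exponent | $d=2$ | $d=3$ |
|---|---|---|---|
| PHASE with balanced partitions (upper bound) | $d/(d+1)$ | $2/3$ | $3/4$ |
| Best zero-padded encoding (tight) | $1/2$ | $1/2$ | $1/2$ |
| Best encoding (tight) | $d/(2d+2)$ | $1/3$ | $3/8$ |

Extra qubits improve the exponent until $n\asymp N^{1/(d+1)}$, and no further. This threshold is also the number of subdomains at the optimal transition depth of PHASE.

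The proofs use several classical tools. The construction uses Riesz products [10] and local correction of Reed–Muller codes [11]. The lower bound uses sampling from a Fourier expansion [12], small-bias sets [13], and a cycle-space argument of the kind used by Timár [14].

Section 2 fixes the model. Sections 3 and 4 construct the labels and the operator. Section 5 proves both theorems, and Section 6 discusses their scope. Three supporting propositions are proved in Appendix A.

## 2. Background

### 2.1 Stiffness Matrices and Encodings

Let $\Omega\subset\mathbb R^d$ be a bounded, connected polyhedral domain. Consider a mesh as above, with $N$ nodes and maximum element diameter $h\asymp N^{-1/d}$. Its nodes and edges form a connected graph $G=(V,E)$ of bounded degree. Every element has volume $\asymp h^d$, and every cube of side $h$ contains $O(1)$ nodes. Implicit constants depend on $\Omega$ and the mesh regularity constants, and in the construction also on $\varepsilon$.

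**Definition 1 (Admissible matrix).** Let $\varphi_v$ be the nodal hat functions. A matrix is *admissible* if it has the form
$$K_{uv}=h^{2-d}\int_\Omega\nabla\varphi_u\cdot A\nabla\varphi_v,\qquad u,v\in V,$$
where $A$ is symmetric, constant on each element, and satisfies $I\preceq A\preceq2I$.

The entries of $K$ are $O(1)$, and they vanish unless $u=v$ or $uv\in E$.

**Definition 2 (Encoding).** An *$n$-qubit encoding* of $K$ is an injection $\ell:V\to\mathbb F_2^n$ together with a Hermitian operator $H$ such that
$$H|\ell(u)\rangle=\sum_vK_{vu}|\ell(v)\rangle\qquad\text{for all }u\in V.\tag{1}$$
It is *zero-padded* if $H$ annihilates all other basis states.

Thus $H=K\oplus K'$. Every polynomial in $H$ acts on the labeled states as the same polynomial in $K$, whatever the padding $K'$ is. Unused qubits can be added without changing $\lambda$, by tensoring $H$ with $|0\rangle\langle0|$.

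### 2.2 Masks and the Walsh–Hadamard Transform

Every Pauli string equals $X^xZ^z$ up to a phase, for some $x,z\in\mathbb F_2^n$. Grouping by $x$ gives
$$H=\sum_xX^x\operatorname{diag}(f_x),\qquad f_x(y)=\sum_z\hat f_x(z)(-1)^{z\cdot y}.$$
Hence $\lambda(H)=\sum_x\lambda_x$, where $\lambda_x:=\sum_z|\hat f_x(z)|$.

We call $\ell(u)+\ell(v)$ the *mask* of the pair $(u,v)$. For $x\neq0$, Eq. (1) says that
$$f_x(\ell(u))=\begin{cases}K_{uv}&\text{if an edge }uv\text{ has mask }x,\\0&\text{if no edge at }u\text{ has mask }x.\end{cases}\tag{2}$$

The Cauchy–Schwarz and Parseval inequalities give $\lambda_x\le(\sum_y|f_x(y)|^2)^{1/2}$. A zero-padded matrix with $a$ bounded entries distributed over $D$ masks therefore has $\lambda\lesssim\sqrt{aD}$.

At depth $k$, balanced PHASE has $a_k\asymp N^{(d-1)/d}2^{k/d}$ cut elements, and the labels within each share a $k$-bit prefix [3]. Its output thus satisfies
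$$\lambda\lesssim\sum_k\sqrt{a_k\min\{a_k,N2^{-k}\}}\lesssim N^{d/(d+1)}.$$

A lattice numbering gives a better bound. After a translation, the points $\bar v:=\lfloor v/h\rfloor$ lie in $\{0,\dots,L-1\}^d$, where $L$ is a power of two and $L^d\asymp N$. The *position register* of $v$ holds the binary coordinates of $\bar v$, together with $O(1)$ bits that distinguish nodes with the same $\bar v$.

Along an edge, each coordinate of $\bar v$ changes by at most one, and a binary increment flips a suffix. The position register therefore has $O(\log^dN)$ masks, as is familiar from banded matrices [15]. With zero padding it gives
$$\lambda\lesssim\sqrt N\log^{d/2}N.$$
This matches the zero-padded bound of Theorem 2 up to logarithms.

## 3. Geometric Framework of the Encoding

We give the subdomains linearly independent addresses. Section 4 shows that all subdomains can then share one set of Pauli coefficients, so that together they cost little more than one does.

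The difficulty lies at the interfaces. If a label jumps directly from one address to another, each interface has its own masks and must be paid for separately. We instead change the address gradually across a thin wall, using masks drawn from a pool common to all walls.

### 3.1 Coded Walls

Fix an integer $m\ge2$ and a power of two $Q\ge4$. Let $\mathcal Y=(\mathbb F_Q^m)^m$, with coordinates arranged in $m$ groups of $m$. For $y\in\mathcal Y$, let $g_y$ list the values at $y$ of all monomials whose total degree in each group is at most $Q-2$. Let $\mathcal W$ be the span of the $g_y$ over $\mathbb F_2$. Elements of $\mathcal W$ can be stored linearly in $|\mathcal Y|=Q^{m^2}$ bits.

The monomials are linearly independent as functions on $\mathcal Y$. We can therefore select
$$\binom{Q-2+m}{m}^m\ge(Q/m)^{m^2}\tag{3}$$
vectors $g_y$ that are independent over $\mathbb F_Q$, and hence over $\mathbb F_2$.

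Call two lattice points *adjacent* if their $\ell_\infty$ distance is one.

**Proposition 1 (Walls).** There are sets $\Delta_\nu\subseteq\mathcal W$, indexed by $(m+1)|\mathcal Y|$ *types* $\nu$ and each of size at most $Q^{2m+2}$, with the following property. For every $p\in\mathcal Y$ there is a map $\phi_p:\mathbb Z^2\to\mathcal W$ such that:

1. $\phi_p(s,t)=0$ for $t\le0$, and $\phi_p(s,t)=g_p$ for $t\ge2Q^m$.
2. $\phi_p$ has a period $\omega\ge|\mathcal Y|$ in the variable $s$.
3. Each unordered adjacent pair with unequal values can be assigned a type $\nu$ so that the sum of its values lies in $\Delta_\nu$. The pairs of any one type involve at most $8Q^{2m}$ points modulo $\omega$.

The sets $\Delta_\nu$ do not depend on $p$. The proof is in Appendix A.1.

### 3.2 Recursive Partitioning and Node Labels

Fix $m>\max\{2,8/\varepsilon\}$. At depth $k$, divide $\{0,\dots,L-1\}^d$ into $b_k=2^{dk}$ dyadic *blocks* of side $R_k=L/2^k$. Let $J$ be the largest depth with $b_J\le R_J$ and $b_J\le cn$, where $c>0$ is a small constant chosen below. Then
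$$b_J\asymp\min\{n,N^{1/(d+1)}\},\qquad R_J\gtrsim N^{1/(d+1)}.\tag{4}$$

For $1\le k\le J$, let $Q_k\ge4$ be the least power of two with $(Q_k/m)^{m^2}\ge b_k$. The corresponding index set satisfies $b_k\le|\mathcal Y_k|\lesssim b_k$. By Eq. (3), we can assign points $p(B)\in\mathcal Y_k$ to the depth-$k$ blocks $B$ so that the vectors $g_{p(B)}$ are linearly independent.

Let $\delta_k(v)$ be the distance from $\bar v$ to the outermost lattice layer of its depth-$k$ block. Put
$$w=2Q_J^m,\qquad s(v)=\lfloor(\bar v_1+\dots+\bar v_d)/d\rfloor.$$
Both $s$ and $\delta_k$ change by at most one along an edge, and $\delta_k\le\delta_{k-1}$. An edge between different depth-$k$ blocks has $\delta_k=0$ at both ends.

**Definition 3 (Labels).** For $1\le k\le J$ and a node $v$ in the depth-$k$ block $B$, define the *address* and the *flag*
$$\tau_k(v)=\phi_{p(B)}\big(s(v),\,\delta_k(v)-(k-1)w\big),\qquad\eta_k(v)=\mathbf 1[\delta_k(v)\ge kw].$$
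Set $\tau_0=\eta_0=1$. The label $\ell(v)$ consists of the position register, all addresses and flags, and a *sign bit* $\xi(v)$. The sign bits are independent and uniformly random.

The label has length $\log N+O(b_J)$, which is at most $n$ when $c$ is small enough. The flags are nested: $\eta_k=1$ implies $\eta_{k-1}=1$. For $k\ge1$, a node with $\eta_k=1$ has $\tau_k=g_{p(B)}$.

## 4. Hierarchical Assembly with Shared Coefficients

### 4.1 The Lifting Map

PHASE lifts local operators by attaching projectors onto their addresses. For independent addresses, a Riesz product lifts all of them at once, and each local Pauli string is charged only its largest coefficient.

Call a symmetric set $\mathcal R$ of ordered node pairs a *depth-$k$ family* if it satisfies two conditions:

- The two nodes of each pair have $\eta_k=1$ and lie in the same depth-$k$ block.
- All pairs have the same mask, apart from the sign bit.

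Pairs $(u,u)$ are allowed. The *load* of the family is the largest number of its pairs in one depth-$k$ block.

**Proposition 2 (Shared lifting).** For a family $\mathcal R$ of load at most $a$, there is a Hermitian operator $H_{\mathcal R}$, depending on $\xi$, such that
$$H_{\mathcal R}|\ell(u)\rangle=\sum_{v:(u,v)\in\mathcal R}K_{vu}|\ell(v)\rangle\quad\text{for all }u\in V,\qquad\mathbb E_\xi\,\lambda(H_{\mathcal R})\lesssim\sqrt{a\log N}.$$

*Proof.* Let $t_1,\dots,t_b$ be the independent addresses of the depth-$k$ blocks, and let $\mathcal R_j$ be the part of $\mathcal R$ in block $j$. Let $\ell'(u)\in\mathbb F_2^{n'}$ be the label with $\tau_k$, $\eta_k$ and $\xi$ removed. This map is still injective. Let $x$ be the common value of $\ell'(u)+\ell'(v)$ on $\mathcal R$. Define the Hermitian operators
$$H_j=\sum_{(u,v)\in\mathcal R_j}K_{vu}\,|\ell'(v)\rangle\langle\ell'(u)|\otimes X^{\xi(v)}ZX^{\xi(u)}.$$
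The last factor sends $|\xi(u)\rangle$ to $|\xi(v)\rangle$. With $\sigma_u=(-1)^{\xi(u)}$, it equals $\frac{\sigma_u+\sigma_v}2Z+\frac{\sigma_u-\sigma_v}2XZ$.

All the $H_j$ are therefore supported on the same $2\cdot2^{n'}$ strings, namely $X^xZ^z\otimes Z$ and $X^xZ^z\otimes XZ$. Up to phases, their coefficients are
$$2^{-n'}\sum_{(u,v)\in\mathcal R_j}K_{vu}(-1)^{z\cdot\ell'(u)}\,\frac{\sigma_u\pm\sigma_v}2.$$
Since $x$ is fixed, each node occurs at most once as $u$ and at most once as $v$. The sum is thus an average of two Rademacher sums, each with at most $a$ bounded terms. The expected maximum modulus of $b$ such sums is $O(\sqrt{a\log 2b})$. With $\alpha_P^*=\max_j|\alpha_P(H_j)|$, we obtain
$$\mathbb E\sum_P\alpha_P^*\lesssim\sqrt{a\log N}.$$

Choose $z_1,\dots,z_b$ so that $z_j\cdot t_i$ is $1$ for $i=j$ and $0$ otherwise. For each $P$ with $\alpha^*_P>0$, put $c_j=\alpha_P(H_j)/\alpha_P^*\in[-1,1]$. On the register $\tau_k$, define
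$$\Pi_P=\prod_{j=1}^b\left(\frac{1+c_j}2I+\frac{1-c_j}2Z^{z_j}\right).$$
Each factor is a convex combination of Pauli strings, so $\lambda(\Pi_P)\le1$. Moreover $\Pi_P|t_j\rangle=c_j|t_j\rangle$. Now set
$$H_{\mathcal R}=|1\rangle\langle1|_{\eta_k}\otimes\sum_P\alpha_P^*\,\Pi_P\otimes P.$$
This operator has 1-norm at most $\sum_P\alpha_P^*$. It annihilates labels with $\eta_k=0$. Every other label has some address $t_j$, and there the operator acts as $H_j$. ∎

### 4.2 Grouping the Matrix Entries

Consider the ordered pairs $(u,v)$ with $u=v$ or $uv\in E$. The *depth* of a pair is the largest $k$ with $\eta_k(u)=\eta_k(v)=1$. The two nodes then lie in one depth-$k$ block, and their addresses and flags agree at all depths up to $k$.

If $k<J$, one of the nodes has $\delta_{k+1}<(k+1)w$, so both have $\delta_{k+1}\le(k+1)w$. All addresses and flags of depth at least $k+2$ therefore vanish at both nodes. Apart from the position register and the sign bit, only $\tau_{k+1}$ and $\eta_{k+1}$ can differ. This leaves three cases.

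**Interior pairs ($k=J$).** Splitting by mask gives $O(\log^dN)$ families, each of load $O(N/b_J)$.

**Margin pairs ($k<J$, equal $\tau_{k+1}$).** Splitting by mask again gives $O(\log^dN)$ families. Each block has $2^d$ children, and both nodes are within distance $Jw$ of the boundary of a child. The load is $O(JwR_{k+1}^{d-1})$.

**Wall pairs ($k<J$, unequal $\tau_{k+1}$).** Write $Q,b,R$ for $Q_{k+1},b_{k+1},R_{k+1}$. The two nodes lie in the same child $B$, since otherwise both addresses would be zero. They correspond to adjacent arguments of $\phi_{p(B)}$, so the pair has a type. Splitting by type and then by mask gives $O(bQ^{2m+2}\log^dN)$ families.

To bound their load, count the nodes of $B$ with prescribed values of $\delta_{k+1}$ and of $s\bmod\omega$. The first value confines $\bar v$ to $2d$ faces of dimension $d-1\ge1$. On a face, fix all but one of the free coordinates. The second value then allows $O(R/\omega+1)$ choices of the last one. Since $\omega\ge b$ and $b\le R$, the count is $O(R^{d-1}/b)$. By Proposition 1, each family has load $O(Q^{2m}R^{d-1}/b)$.

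Let $H$ be the sum of $H_{\mathcal R}$ over all these families. Every pair belongs to exactly one family, so $H$ satisfies Eq. (1) exactly, for every choice of $\xi$.

## 5. Asymptotic Analysis

### 5.1 Upper Bound and Optimal Depth

*Proof of Theorem 1.* Apply Proposition 2 to each family. The interior pairs contribute $O(\sqrt{N/b_J}\log^{d+1}N)$ to $\mathbb E\lambda(H)$. The margin and wall pairs of depth $k-1$ together contribute
$$O\left(Q_J^{3m+2}\sqrt{b_kR_k^{d-1}}\;\log^{d+1}N\right).$$
The quantity under the root is of the order of the total interface size at depth $k$. By Eq. (4),
$$b_kR_k^{d-1}=L^d/R_k\le L^d/R_J\lesssim N^{2\mu_d}.$$
Also $Q_J^{3m+2}\le Q_J^{4m}\lesssim b_J^{4/m}\lesssim N^{\varepsilon/2}$. Summing over the $J=O(\log N)$ depths and using Eq. (4) again gives
$$\mathbb E\lambda(H)\lesssim\sqrt{N/n}\,\log^{d+1}N+N^{\mu_d+\varepsilon}.$$
Some choice of $\xi$ does at least as well as the expectation. ∎

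**Remark 1 (Number of strings).** The operator $H$ is given in product form, and its full expansion can be very long. However, it uses only $O(N^{1/(d+1)+\varepsilon})$ masks. Among operators with these masks, Eq. (1) imposes $O(N^{1+1/(d+1)+\varepsilon})$ real linear conditions. A basic optimal solution of the linear program minimizing $\lambda$ has at most that many strings, and it still satisfies Theorem 1. We make no claim about the time needed to find it.

### 5.2 A Hard Instance

Start from $A=I$. For each edge $uv$, choose an element $e$ containing it, and add $c_{uv}(u-v)(u-v)^\top$ to $A$ on $e$. If $0\le c_{uv}\le h^{-2}/\binom{d+1}2$ for all edges, the matrix remains admissible.

On $e$ we have $(u-v)\cdot\nabla\varphi_{v'}=\varphi_{v'}(u)-\varphi_{v'}(v)$ for every node $v'$. The addition therefore changes $K_{uv}=K_{vu}$ by $-c_{uv}h^{2-d}|e|$ and changes no other off-diagonal entry.

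Hence the edge entries can be prescribed independently in intervals of length $4\kappa$, for some constant $\kappa>0$. Each interval contains a subinterval of length $\kappa$ that avoids $(-\kappa,\kappa)$. In it, fix $q=\lceil\log^2N\rceil$ values spaced $\kappa/q$ apart. Draw each edge entry independently and uniformly from its $q$ values.

Consider any encoding of this matrix. Write $\lambda=\lambda(H)$, and let $S$ be the set of edge masks. Equation (2) gives $\lambda_x\ge\kappa$ for $x\in S$, so $|S|\le\lambda/\kappa$. Conjugating $H$ by an $X$-string translates the labels and preserves $\lambda$, so we assume that one label is zero. Since $G$ is connected, all labels lie in the span of $S$. Its dimension $r$ satisfies
$$r\le\min\{n,\lambda/\kappa,N\}.\tag{5}$$

A small 1-norm gives a short description of the matrix entries, and random entries have no short description. The next proposition applies this principle to parts of the mesh. Put $\theta=\log^6N$.

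**Proposition 3 (Description bound).** With probability at least $1-1/N$, the following statements hold for all encodings with $\lambda\le N$.

(a) Take at most $2\log N$ pairs $(U_i,S_i)$, with $U_i\subseteq V$ and $S_i\subseteq S$. Let $r_i\ge1$ bound the dimension of the span of $\ell(U_i)$. Let $F$ be a set of edges, each of which has, for some $i$, both ends in $U_i$ and its mask in $S_i$. If $T\subseteq E$ and the graph formed by $F\cup T$ has $c$ components, then
$$|F|\le\theta\Big(\lambda^2+\sum_ir_i\sum_{x\in S_i}\lambda_x^2+|T|+c\lambda\Big).\tag{6}$$

(b) If the encoding is zero-padded, then $N\lesssim\theta\lambda^2$.

The proof is in Appendix A.2. From now on, fix a matrix $K$ for which both statements hold.

### 5.3 Lower Bound and Dimensional Scaling

We first show that any encoding of small 1-norm yields a partition of the mesh into small pieces, regardless of how the encoding was designed.

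**Proposition 4 (Induced partition).** Suppose $1\le\lambda\le N$, and put $M=8\theta\lambda^2$. There is a set $F\subseteq E$ such that every component of $G-F$ has fewer than $M$ nodes, and
$$|F'|\le\theta(6\lambda^2+|T|)\tag{7}$$
whenever $F'\subseteq F$, $T\subseteq E$, and $F'\cup T$ is connected.

*Proof.* Order $S$ by decreasing $\lambda_x$. Let $S^{(k)}$ consist of the first $k$ masks, or of all masks if $k\ge|S|$. Let $k$ range over $1,2,4,\dots,2^{\lceil\log|S|\rceil}$. Let $G_k$ be the spanning subgraph whose edges have masks in $S^{(k)}$. Let $U_k$ be the union of its components with at least $M$ nodes, and let $c_k$ be their number.

The labels of one component lie in a coset of the span of $S^{(k)}$. So $\ell(U_k)$ spans at most $k+c_k$ dimensions. Applying Eq. (6) to the edges of $G_k$ within $U_k$ gives
$$c_kM/2\le\theta\big(\lambda^2+(k+c_k)\lambda^2+c_k\lambda\big)\le2\theta\lambda^2(k+c_k).$$
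Thus $c_k\le k$, and $\ell(U_k)$ spans at most $2k$ dimensions.

Put $S_k=S^{(k)}\setminus S^{(\lfloor k/2\rfloor)}$. Let $F$ consist of the edges that, for some $k$, have both ends in $U_k$ and their mask in $S_k$. Each $x\in S_k$ has $\lambda_x\le2\lambda/k$, so
$$\sum_k2k\sum_{x\in S_k}\lambda_x^2\le4\lambda^2.$$
Equation (7) now follows from Eq. (6).

Suppose a component of $G-F$ has at least $M$ nodes. Take the least $k$ for which all its edges belong to $G_k$. The component then lies in $U_k$ and contains an edge with mask in $S_k$. That edge belongs to $F$, a contradiction. ∎

**Proposition 5 (Surviving component).** Let $d\ge3$ and $F\subseteq E$. Suppose that
$$|F'|\le6N^{d/(d+1)}/\theta+\theta|T|$$
whenever $F'\subseteq F$, $T\subseteq E$, and $F'\cup T$ is connected. Then $G-F$ has a component with $\gtrsim N^{d/(d+1)}$ nodes.

The proof is in Appendix A.3.

*Proof of Theorem 2.* We may assume $\lambda\le N$. The zero-padded bound follows from Proposition 3(b).

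For the general bound, apply Eq. (6) with the single pair $(V,S)$ and with $F=E$. This gives $N\lesssim\theta r\lambda^2$. By Eq. (5),
$$\lambda\gtrsim\sqrt{N/(\theta n)},\qquad\lambda\gtrsim(N/\theta)^{1/3}.$$
The first estimate gives the bound involving $n$ in every dimension. The second completes the case $d=2$, and shows that $\lambda\ge1$.

Let $d\ge3$, and suppose that $\lambda<N^{\mu_d}/\theta$. The set $F$ of Proposition 4 then satisfies the hypothesis of Proposition 5. But every component of $G-F$ has fewer than $8N^{d/(d+1)}/\theta$ nodes, which is a contradiction for large $N$. ∎

## 6. Conclusion

For linear diffusion elements on quasi-uniform meshes, the optimal worst-case exponent of the Pauli 1-norm is $d/(2d+2)$. This is half the exponent guaranteed by the PHASE estimates. Attaining it requires nonzero padding and at least $N^{1/(d+1)-o(1)}$ qubits. With zero padding, or with polylogarithmically many qubits, the optimal exponent is $1/2$.

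The hard instances have rough, anisotropic conductivities, and structured materials can be much cheaper [4]. The lower bounds concern a single Pauli sum in which each node is represented by one basis state. They do not apply to sparse-access or shift-based block encodings, which can have constant normalization [2, 4]. For general materials, a polynomially large normalization is therefore a cost of the Pauli representation that no choice of labels or padding removes.

## Appendix A. Analytical Derivations

### A.1 Construction of the Walls (Proposition 1)

**The local identity.** For $\zeta\in\mathbb F_Q^m$, let $\zeta^{(i)}\in\mathcal Y$ have $\zeta$ in group $i$ and zeros elsewhere. Each coordinate of $g_{y+a\zeta^{(i)}}$ is a polynomial in $a$ of degree at most $Q-2$, so it sums to zero over $a\in\mathbb F_Q$. In characteristic two, this gives
$$g_y=\sum_{a\ne0}g_{y+a\zeta^{(i)}}.\tag{8}$$

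**The tiles.** For $0\le i\le m$ we build rectangular arrays $\mathcal T_i(y)$ with entries in $\mathcal W$. Each has bottom row $0$, top row $g_y$, and all border entries in $\{0,g_y\}$. The tile $\mathcal T_0(y)$ is a single column with two entries. For $i\ge1$, proceed as follows.

1. For each $\zeta$, stack the tiles $\mathcal T_{i-1}(y+a\zeta^{(i)})$, $a\ne0$, in a fixed order.
2. Add a constant vector to each stacked tile so that its bottom row equals the top row of the tile beneath. Leave the lowest tile unchanged. By Eq. (8), every stack has top row $g_y$.
3. Place the $Q^m$ stacks side by side. At each end, add a column with $0$ in the bottom row and $g_y$ elsewhere.

The height of $\mathcal T_i(y)$ is $2(Q-1)^i$, and its width is at least $Q^{mi}$. Define $\phi_p$ by repeating $\mathcal T_m(p)$ horizontally, with its bottom row at $t=0$. Extend it by $0$ below and by $g_p$ above. Properties 1 and 2 follow, with $\omega$ equal to the width.

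**The types.** Let $\Sigma_{i,y}$ be the set of partial sums in Eq. (8), over all $\zeta$ and including the empty sum. Put $\Sigma_{0,y}=\{0,g_y\}$. Then $|\Sigma_{i,y}|\le Q^{m+1}$, so the set $\Delta_{i,y}:=\Sigma_{i,y}+\Sigma_{i,y}$ has at most $Q^{2m+2}$ elements.

An adjacent pair with unequal values lies within the strip of tiles. If it joins two copies of $\mathcal T_m(p)$, give it type $(m,p)$. Its points then lie in end columns, and its values sum to $g_p$.

Otherwise, take the smallest tile in the recursion that contains both points. It is a copy of some $\mathcal T_i(y)$ plus a constant, and we assign type $(i,y)$. For $i\ge1$, each point lies in an end column or on the border of a child tile. For every $i$, both values therefore lie in the same translate of $\Sigma_{i,y}$, and their sum lies in $\Delta_{i,y}$.

**The count.** Adjacent points in different children of one stack have equal values. Within one copy of $\mathcal T_i(y)$, pairs of type $(i,y)$ thus involve only the end columns and the outer columns of the stacks. These contain at most $4Q^m\cdot2Q^i$ points, a bound that also holds for $i=0$.

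A copy of $\mathcal T_i(y)$ in $\mathcal T_m(p)$ is specified by choices $(a_j,\zeta_j)$ for $i<j\le m$. They must satisfy $y_j=p_j+a_j\zeta_j$ in group $j$. Since $a_j\ne0$, it determines $\zeta_j$, so there are at most $Q^{m-i}$ copies. The total is at most $8Q^{2m}$ points. ∎

### A.2 Derivation of the Description Bound (Proposition 3)

**Random entries need long descriptions.** Fix a decoder for self-delimiting bit strings. It knows the mesh and the $q$ possible values on each edge, but it knows neither $K$ nor the encoding. A string that outputs values for $j$ distinct edges is correct with probability at most $q^{-j}$. By Kraft's inequality and a union bound, with probability at least $1-1/N$ every correct string satisfies
$$\text{length}>j\log q-\log N.\tag{9}$$
We specify the decoder by describing its input.

**Approximating the coefficients.** Identify the span of $S$ with $\mathbb F_2^r$, and let $W_i$ be the span of $\ell(U_i)$. On $W_i$, the real part of $f_x$ is a combination of characters whose coefficients have 1-norm at most $\lambda_x$. It is therefore the mean of a random function $\lceil\lambda_x\rceil\sigma\chi$, where $\sigma\in\{0,\pm1\}$ and $\chi$ is a character of $W_i$.

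Let $x\in S_i$. By Hoeffding's inequality and a union bound, some average $\tilde f_{i,x}$ of $O(\lambda_x^2q^2\log N)$ samples is within $\kappa/(3q)$ of $f_x$ throughout $\ell(U_i)$. Each sample takes $O(r_i)$ bits to record.

**Part (a).** The description has four parts.

1. The dimension $r$, the vectors of $S$, the sets $S_i$, and bases of the spaces $W_i$. This takes $O(\lambda^2\log N)$ bits.
2. The functions $\tilde f_{i,x}$ for $x\in S_i$. Each takes $O(r_i\lambda_x^2\log^5N)$ bits.
3. A root node and its label for each component of $F\cup T$. Each takes $O(\lambda+\log N)$ bits.
4. Instructions for traversing the components, as follows.

At each visited node, $O(1)$ bits say which incident edges lie in $F$ and which lie in $T$. An edge of $T\setminus F$ is crossed by naming its mask, at a cost of $O(\log N)$ bits.

Now consider an edge $uv\in F$ for which $\ell(u)$ is already known. We name its index $i$. By Eq. (2), the masks $x\in S_i$ with $|\tilde f_{i,x}(\ell(u))|>\kappa/2$ are exactly those members of $S_i$ that occur on edges at $u$. There are $O(1)$ of them, so $O(1)$ further bits select the mask $x$ of $uv$. The decoder obtains $\ell(v)=\ell(u)+x$, and recovers $K_{uv}$ by rounding $\tilde f_{i,x}(\ell(u))$ to the nearest permitted value.

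Let $\beta$ be the expression in parentheses in Eq. (6). The total length is at most
$$O(\beta\log^5N)+|F|(\log\log N+O(1))\le O(\beta\log^5N)+|F|(\log q-1).$$
Equation (9) gives $|F|=O(\beta\log^5N)$. This proves Eq. (6) for large $N$.

**Part (b).** Zero padding lets us record each sample in only $O(\log N)$ bits. For each $r\le N$, fix in advance a multiset $\mathcal Z_r\subseteq\mathbb F_2^r$ of size $O(N^5)$, on which every nontrivial character has mean of modulus at most $N^{-2}$. A random multiset has this property by Hoeffding's inequality.

The function $f_x$ is now real, bounded, and supported on at most $N$ points of $\mathbb F_2^r$. Put $\Phi_x(z)=\sum_yf_x(y)(-1)^{z\cdot y}$. The mean of $|\Phi_x|$ over $\mathbb F_2^r$ is at most $\lambda_x$, so the same bound holds on some translate $z_x+\mathcal Z_r$. For every $y\in\mathbb F_2^r$,
$$\mathbb E_{z\in z_x+\mathcal Z_r}\,\Phi_x(z)(-1)^{z\cdot y}=f_x(y)+O(1/N).$$
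Draw the samples from this combination of characters. We record $z_x$ in $r$ bits, and each sample by its sign and its index in $\mathcal Z_r$.

Use the description above with the single pair $(V,S)$ and with $F=E$. Its length is at most $O(\lambda^2\log^6N)+|E|(\log q-1)$. Equation (9) then gives $N\lesssim\theta\lambda^2$. ∎

### A.3 Existence of a Surviving Component (Proposition 5)

**Transfer to a lattice.** Place a lattice $\Lambda=\{0,\dots,L'-1\}^d$ inside a fixed cube in $\Omega$, with spacing a small constant times $h$. Here $L'$ is a power of two and $|\Lambda|\asymp N$. We use $\ell_\infty$ adjacency.

Map each $y\in\Lambda$ to a node $\pi(y)$ with $\varphi_{\pi(y)}(y)\ge1/(d+1)$. The fibers of $\pi$ have bounded size. The hat functions have gradients of size $O(1/h)$, so $\varphi_{\pi(y)}$ is positive at every neighbor $y'$ of $y$. Both $\pi(y)$ and $\pi(y')$ are then vertices of an element containing $y'$. They are therefore equal or joined by an edge.

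Call a lattice edge *cut* if its image lies in $F$. A *barrier* is a connected component of the graph formed by the cut edges. We write $\Lambda-\Gamma$ for the lattice with the edges of a barrier $\Gamma$ deleted.

**Step 1: Points that no single barrier separates are joined by an uncut path.** Suppose two points are not joined by an uncut path. Let $C$ be the uncut component of the first, and let $\partial C$ be the set of edges leaving it. A triangle has zero or two edges in $\partial C$. Two such edges share a vertex, so they belong to the same barrier.

For each barrier $\Gamma$, the set $\partial C\cap\Gamma$ thus meets every triangle evenly. It also meets every cycle evenly, since triangles generate the cycles of $\Lambda$ modulo two. A path between the two points meets $\partial C$ an odd number of times, so it meets some $\partial C\cap\Gamma$ an odd number of times. Every path between them then does so, and $\Gamma$ separates them.

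**Step 2: Good cubes have anchors.** Call a dyadic cube $D$ of side $\rho$ *good* if every barrier has fewer than $2^{-d-1}\rho^{d-1}$ edges within $D$. Otherwise call it *bad*.

Join two independent uniform points of a good cube by changing one coordinate at a time. This path uses a given edge with probability at most $\rho^{1-d}$. A given barrier $\Gamma$ therefore separates the points with probability less than $2^{-d-1}$. It follows that one component $O_\Gamma$ of $\Lambda-\Gamma$ contains more than a fraction $1-2^{-d-1}$ of $D$. This component contains more than half of each child of $D$, so a good child has the same $O_\Gamma$.

We claim that $D$ contains an *anchor*, meaning a point that lies in every $O_\Gamma$. This is clear if every $O_\Gamma$ contains $D$. Otherwise, choose a smallest $O_\Gamma$ that does not contain $D$. Some edge within $D$ leaves $O_\Gamma$, and this edge belongs to $\Gamma$. Let $y$ be its end in $O_\Gamma$.

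Suppose $y\notin O_{\Gamma'}$ for another barrier $\Gamma'$. Since $\Gamma$ is connected in $\Lambda-\Gamma'$, none of its vertices lies in $O_{\Gamma'}$. Hence $O_{\Gamma'}$ is connected in $\Lambda-\Gamma$. It meets $O_\Gamma$, because each contains more than half of $D$. So $O_{\Gamma'}\subseteq O_\Gamma\setminus\{y\}$, contradicting minimality. Thus $y$ is an anchor.

**Step 3: Few cubes are bad.** Suppose that $b$ cubes of side $\rho$ are bad. For each, choose a barrier with at least $2^{-d-1}\rho^{d-1}$ edges within it. The cubes are disjoint, so the union of these barriers maps to a set $F'\subseteq F$ with $|F'|\gtrsim b\rho^{d-1}$.

Join the lowest corners of all dyadic cubes of side $\rho$ by a tree of lattice paths. In each bad cube, also join the corner to the chosen barrier. These paths have total length $O(N/\rho^{d-1})$, and their image $T$ makes $F'\cup T$ connected. By the hypothesis, the fraction of bad cubes satisfies
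$$\frac{b\rho^d}{|\Lambda|}\lesssim\frac{\rho}{\theta N^{1/(d+1)}}+\frac{\theta}{\rho^{d-2}}.\tag{10}$$

**Step 4: Summation over scales.** Choose powers of two $\rho_0\asymp\theta$, with a large constant, and $\rho_1\asymp\theta N^{1/(d+1)}$, with a small constant. For large $N$ we have $\rho_0<\rho_1\le L'$. Since $d\ge3$, both terms in Eq. (10) sum geometrically. The constants can therefore be chosen so that the bad fractions over all dyadic $\rho\in[\rho_0,\rho_1]$ sum to at most $1/2$.

At least half of the cubes of side $\rho_0$ are then good, together with all their ancestors up to side $\rho_1$. Some cube of side $\rho_1$ contains at least $\frac12(\rho_1/\rho_0)^d\asymp N^{d/(d+1)}$ of them. By Step 2, their anchors lie in a common $O_\Gamma$ for every barrier $\Gamma$. By Step 1, the anchors are joined by uncut paths. Their images under $\pi$ give $\gtrsim N^{d/(d+1)}$ nodes in one component of $G-F$. ∎
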